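\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\f}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Online Minimax Multiobjective Optimization:\\ One Inequality, Used Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Noarov, Pai and Roth showed that a learner who moves first in a changing vector-valued game can do almost as well as if she moved second. We give a short proof of their theorem that relies on no outside result. Existing proofs combine the analysis of exponential weights with a minimax theorem. Ours needs only the first ingredient, applied once within a round and once across rounds. It covers the same algorithm and learning rate, improves the regret from $4C\sqrt{T\ln d}$ to $3C\sqrt{T\ln d}$, and drops the assumption $T\ge\ln d$. The same calculation gives their high-probability bound without Azuma's inequality. Their multicalibeating theorem then follows from one pointwise inequality.
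\end{abstract}

\section{Introduction}

We revisit the online multiobjective framework of Lee, Noarov, Pai and Roth~\cite{LNPR}. In each of $T$ rounds an adversary presents a new game whose loss $\ell^t$ has $d$ convex-concave coordinates, each bounded by $C$. The learner commits to $x^t$, and the adversary answers with $y^t$. Had the order of play been reversed, the learner could have held all coordinates down to some value $w_A^t$. In a single round this is generally out of her reach. The main theorem of~\cite{LNPR} (their Theorem~2.1) says that an explicit algorithm reaches it on average: for $T\ge\ln d$,
\[
\max_{j\in[d]}\sum_{t=1}^T\ell_j^t(x^t,y^t)\le\sum_{t=1}^T w_A^t+4C\sqrt{T\ln d}.
\]

The original proof passes through three lemmas about a surrogate loss, the last of which calls on Sion's minimax theorem~\cite{Sion}. Our starting point is that the learner meets the same obstacle twice. Within a round, she can answer any \emph{average} of the adversary's actions, but must guard against the \emph{worst} action. Across rounds, she can control any \emph{average} of the coordinates, but is charged for the \emph{worst} coordinate. The exponential weights inequality passes from averages to worst cases, and so settles both. The complete proof is in Section~\ref{sec:alg}. We also shorten the two results that the applications in~\cite{LNPR} build on top of it.

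\paragraph{Probabilistic Learners:} The high-probability bound of~\cite{LNPR} is proved by constructing a martingale from the logarithm of the surrogate loss, bounding its increments, and applying Azuma's inequality. We instead raise one line of the deterministic proof to a power (Appendix~\ref{app}). The constant falls from $8$ to $5$.

\paragraph{Multicalibeating:} The step from multicalibration to calibeating in~\cite{LNPR} uses a surrogate Brier score, a joint refinement score, and two applications of the law of total variance. We replace these with a tangent-line bound for the square, and obtain a smaller error (Section~\ref{sec:multi}).

\subsection{Additional Related Work}

The shortest earlier derivation that we know quotes the regret bound of Hedge together with Sion's theorem. See Kaur, Gibbs and Jordan~\cite{KGJ}, and Haghtalab, Jordan and Zhao~\cite{HJZ} for this game-dynamics viewpoint. Once both results are granted the deduction is immediate, and we do not shorten it. But those two results hold all of the difficulty, and both are special cases of the theorem (Remark~\ref{rem:special}). Written out in full, that route needs the analysis of Hedge and, separately, a proof of the minimax theorem, such as the connectedness argument of Komiya~\cite{Komiya} or the variational argument of Nikaid\^o~\cite{Nikaido} and Calder~\cite{Calder}. Our proof needs no second method.

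The gain is one of economy, and the techniques are classical. Lemma~\ref{lem:ew} is the exponential weights bound~\cite{LW,FS97}, proved with a weak form of Hoeffding's lemma~\cite{Hoeffding}. Lemma~\ref{lem:round} is a minimax statement. The idea of proving such statements by playing exponential weights against best responses is due to Freund and Schapire~\cite{FS99}; convex-concave versions are given by Cesa-Bianchi and Lugosi~\cite[Theorem~7.1]{CBL} and Hazan~\cite{Hazan}. Closest in overall plan are Roth's notes~\cite{Roth}, whose first three chapters develop multiplicative weights and online convex optimization, then the minimax theorem, and then multiobjective learning. We reduce that plan to two applications of one lemma about finite vectors, with no online convex optimization, nets or subgradients.

High-probability regret bounds without concentration inequalities also appear in Luo and Schapire~\cite{LS}. Squared-error guarantees from multicalibration go back to H\'ebert-Johnson et al.~\cite{HKRR}, and our argument is in the spirit of the batch arguments in~\cite{GKRSW,GHKRS}. Chen et al.~\cite{CHJL} obtain faster calibeating rates with different algorithms.

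\section{General Framework}

\subsection{The Setting}

Fix integers $T,d\ge1$ and a real $C>0$. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The Adversary announces an \emph{environment} $(\x^t,\y^t,\ell^t)$. Here $\x^t$ and $\y^t$ are nonempty compact convex subsets of Euclidean spaces, and $\ell^t:\x^t\times\y^t\to[-C,C]^d$ is continuous. Each coordinate $\ell^t_j(x,y)$ is convex in $x$ and concave in $y$.
\item The Learner picks $x^t\in\x^t$.
\item Having seen $x^t$, the Adversary picks and reveals $y^t\in\y^t$.
\end{enumerate}
All choices may depend on the entire history.

\begin{definition}[Adversary-Moves-First (AMF) Value and Regret~\cite{LNPR}]
\[
w_A^t:=\sup_{y\in\y^t}\,\min_{x\in\x^t}\,\max_{j\in[d]}\ell_j^t(x,y),
\qquad
R^T:=\max_{j\in[d]}\sum_{t=1}^T\ell_j^t(x^t,y^t)-\sum_{t=1}^Tw_A^t.
\]
\end{definition}

\subsection{General Algorithm}\label{sec:alg}

The \emph{exponential weights} at rate $\gamma$ of a sequence $z^1,z^2,\ldots\in\mathbb{R}^m$ are the probability vectors $p^1,p^2,\ldots$ with $p_i^k$ proportional to $\exp(\gamma\sum_{s<k}z_i^s)$. Thus $p^k$ depends only on $z^1,\dots,z^{k-1}$. Here is the inequality that we will use twice.

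\begin{lemma}\label{lem:ew}
For all $z^1,\dots,z^N\in[-C,C]^m$, the exponential weights at rate $\gamma>0$ satisfy
\[
\max_{i\in[m]}\sum_{k=1}^Nz_i^k\le\sum_{k=1}^N\langle p^k,z^k\rangle+\frac{\ln m}{\gamma}+2\gamma C^2N.
\]
\end{lemma}

\begin{proof}
The sum $\sum_i\exp(\gamma\sum_{s\le k}z_i^s)$ starts at $m$ and is multiplied by $\sum_ip_i^ke^{\gamma z_i^k}$ at step $k$. It is at least its largest term, so
\begin{equation}\label{eq:product}
\exp\Big(\gamma\max_i\sum_{k=1}^Nz_i^k\Big)\le m\prod_{k=1}^N\sum_ip_i^ke^{\gamma z_i^k}.
\end{equation}
Every random variable $Z$ with values in $[-C,C]$ satisfies, for $\gamma>0$,
\begin{equation}\label{eq:chord}
\E e^{\gamma Z}\le\exp\big(\gamma\E Z+2\gamma^2C^2\big).
\end{equation}
Indeed, on $[-2C,2C]$ the convex function $v\mapsto e^{\gamma v}$ lies below its chord, whose value at $0$ is $\cosh(2\gamma C)$. Hence $\E e^{\gamma(Z-\E Z)}\le\cosh(2\gamma C)\le e^{2\gamma^2C^2}$, the last step by comparing power series. Apply~\eqref{eq:chord} to each factor of~\eqref{eq:product} and take logarithms.
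\end{proof}

The first use takes place inside one round, with weights on the Adversary's actions.

\begin{lemma}\label{lem:round}
For every round $t$ and every probability vector $\chi$ on $[d]$, some $x\in\x^t$ satisfies $\langle\chi,\ell^t(x,y)\rangle\le w_A^t$ for all $y\in\y^t$.
\end{lemma}

\begin{proof}
The function $u:=\langle\chi,\ell^t\rangle$ is continuous and convex-concave, with values in $[-C,C]$. Since $u\le\max_j\ell_j^t$, every $y\in\y^t$ has a reply $\rho(y)\in\x^t$ with $u(\rho(y),y)\le w_A^t$.

We want a point common to the closed sets $\{x\in\x^t:u(x,y)\le w_A^t+\epsilon\}$, over all $y\in\y^t$ and $\epsilon>0$. By compactness it is enough to treat finitely many of them, so fix $y_1,\dots,y_m\in\y^t$ and $\epsilon>0$. For $k=1,\dots,N$ in turn, put
\[
x_k:=\rho\Big(\sum_ip_i^ky_i\Big),\qquad z_i^k:=u(x_k,y_i),
\]
where $(p^k)$ are the exponential weights of $(z^k)$ at rate $N^{-1/2}$. By concavity, $\langle p^k,z^k\rangle\le u(x_k,\sum_ip_i^ky_i)\le w_A^t$. By convexity and Lemma~\ref{lem:ew}, for every $i$,
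\[
u\Big(\frac1N\sum_kx_k,\;y_i\Big)\le\frac1N\sum_kz_i^k\le w_A^t+\frac{\ln m+2C^2}{\sqrt N}.
\]
For large $N$ the right side is at most $w_A^t+\epsilon$.
\end{proof}

The second use runs across rounds, with weights on the coordinates. These are the weights kept by the algorithm of~\cite{LNPR}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (Lee, Noarov, Pai and Roth), with learning rate $\eta=\sqrt{\ln d/(4TC^2)}$.

\smallskip
In round $t$, let $\chi^t$ be the probability vector on $[d]$ with $\chi_j^t\propto\exp\big(\eta\sum_{s<t}\ell_j^s(x^s,y^s)\big)$. Play any $x^t\in\x^t$ that minimizes
\[
\psi^t(x):=\max_{y\in\y^t}\,\langle\chi^t,\ell^t(x,y)\rangle.
\]
\end{minipage}}
\end{center}

\noindent A minimizer exists because $\psi^t$, a supremum of continuous functions, is lower semicontinuous.

\begin{theorem}[AMF Regret of Algorithm 1]\label{thm:main}
For all $T,d\ge1$ and against every Adversary, Algorithm~1 guarantees $R^T\le3C\sqrt{T\ln d}$.
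\end{theorem}

\begin{proof}
Let $z^t:=\ell^t(x^t,y^t)$. By Lemma~\ref{lem:round} and the choice of $x^t$, we have $\langle\chi^t,z^t\rangle\le\psi^t(x^t)\le w_A^t$. If $d=1$, summing over $t$ gives $R^T\le0$. Otherwise $(\chi^t)$ are the exponential weights of $(z^t)$ at rate $\eta>0$, and Lemma~\ref{lem:ew} gives
\[
R^T\le\frac{\ln d}{\eta}+2\eta C^2T=3C\sqrt{T\ln d}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:special}
The theorem contains what each of the two uses establishes. For $d=T=1$ it reads $\min_x\max_y\ell\le\sup_y\min_x\ell$, which is the convex-concave minimax theorem. For the experts problem, Algorithm~1 is exponential weights~\cite[Section~3]{LNPR}, and the theorem is its regret bound. This is why we have cited neither result.
\end{remark}

\begin{remark}
The proof uses no topology on $\y^t$, if the maximum in $\psi^t$ is read as a supremum. The set $\x^t$ may be any nonempty compact convex subset of a topological vector space, and each $\ell_j^t(\cdot,y)$ need only be lower semicontinuous. Learners who randomize, or who minimize $\psi^t$ only approximately, are treated in Appendix~\ref{app}.
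\end{remark}

\section{Multicalibration and Multicalibeating}\label{sec:multi}

The proof of the main theorem is complete. We now recover the principal application in~\cite{LNPR}, their Theorems~4.1--4.3.

\subsection{Multicalibration}

\paragraph{Setting} Fix integers $n,r\ge1$. In round $t$ the Learner sees a context $\theta^t\in\Theta$ and draws a prediction $a^t$ from $\{0,\frac1{rn},\frac2{rn},\dots,1\}$. The Adversary chooses a label $b^t\in[0,1]$, possibly at random, knowing the distribution of $a^t$ but not its value. Let $B^i:=[\frac{i-1}n,\frac in)$ for $i<n$ and $B^n:=[\frac{n-1}n,1]$. The \emph{multicalibration error} on a nonempty finite family $\g'\subseteq2^\Theta$ is
\[
\alpha:=\frac1T\max_{g\in\g',\,i\in[n]}\Big|\sum_{t:\ \theta^t\in g,\ a^t\in B^i}(b^t-a^t)\Big|.
\]

\paragraph{Algorithm} We follow~\cite{GJNPR,LNPR}. The quantity $\alpha T$ is the largest cumulative coordinate of the losses
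\[
\ell^t_{i,g,\pm}(a,b):=\pm\,1_{\theta^t\in g}\,1_{a\in B^i}\,(b-a),
\]
for which $C=1$ and $d=2n|\g'|$. Let $\chi^t$ be the exponential weights of the realized losses at rate $\eta$. For $a\in B^i$ we have $\langle\chi^t,\ell^t(a,b)\rangle=c_i(b-a)$, where $c_i:=\sum_{g\in\g':\,\theta^t\in g}(\chi^t_{i,g,+}-\chi^t_{i,g,-})\in[-1,1]$.

The Learner predicts $1$ if all $c_i>0$, and $0$ if all $c_i<0$. Otherwise she finds $i<n$ with $c_ic_{i+1}\le0$ and $q\in[0,1]$ with $qc_i+(1-q)c_{i+1}=0$. She predicts $\frac in-\frac1{rn}$ with probability $q$, and $\frac in$ with probability $1-q$. (If $n=1$ and $c_1=0$, she predicts anything.)

\begin{theorem}[Multicalibration]\label{thm:mc}
With $d=2n|\g'|$, this algorithm has $\E[\alpha]\le\frac1{rn}+3\sqrt{\ln (d)/T}$. For each $\delta\in(0,1)$, it has $\alpha\le\frac1{rn}+5\sqrt{\ln(d/\delta)/T}$ with probability at least $1-\delta$.
\end{theorem}

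\begin{proof}
In the two-point case, the expected weighted loss against any label $b$ is
\[
qc_i\big(b-\tfrac in+\tfrac1{rn}\big)+(1-q)c_{i+1}\big(b-\tfrac in\big)=\tfrac{qc_i}{rn}\le\tfrac1{rn}.
\]
In the other cases it is at most $0$. So $\psi^t(x^t)\le\frac1{rn}$ in every round, and Theorem~\ref{thm:prob} applies.
\end{proof}

\subsection{Multicalibeating}

Let $\g\subseteq2^\Theta$ be a nonempty finite family of groups. Let $\f$ be a finite family of forecasters $f:\Theta\to D_f$, with each $D_f$ finite. Write $S(g):=\{t:\theta^t\in g\}$. For nonempty $S(g)$, the Learner's \emph{Brier score} and the \emph{refinement score} of $f$ on $g$ are
\[
\mathcal{B}_g:=\frac1{|S(g)|}\sum_{t\in S(g)}(a^t-b^t)^2,
\qquad
\mathcal{R}^f_g:=\frac1{|S(g)|}\sum_{t\in S(g)}(\bar b^t-b^t)^2,
\]
where $\bar b^t$ is the mean label over the rounds $s\in S(g)$ with $f(\theta^s)=f(\theta^t)$. To \emph{calibeat} $f$ on $g$ is to keep $\mathcal{B}_g-\mathcal{R}_g^f$ small~\cite{FH}.

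\begin{theorem}[Multicalibeating]\label{thm:beat}
Let $\alpha$ be the multicalibration error on
$\g':=\g\cup\{g\cap f^{-1}(v):g\in\g,\ f\in\f,\ v\in D_f\}$.
On every transcript, for all $f\in\f$ and all $g\in\g$ with $S(g)\ne\emptyset$,
\[
\mathcal{B}_g-\mathcal{R}_g^f\le\frac1n+n|D_f|\,\frac{\alpha T}{|S(g)|}.
\]
\end{theorem}

\begin{proof}
Fix a nonempty set of the form $S=\{t\in S(g):f(\theta^t)=v\}$, and let $\bar b$ be its mean label. Let $\mu_i$ be the midpoint of $B^i$. For $a\in B^i$ and $b\in[0,1]$,
\[
(a-b)^2-(\bar b-b)^2=2(a-\bar b)(a-b)-(a-\bar b)^2\le2(\mu_i-\bar b)(a-b)+\tfrac1n.
\]
Sum over $t\in S$, one bucket at a time. Since $g\cap f^{-1}(v)\in\g'$,
\[
\sum_{t\in S}\big[(a^t-b^t)^2-(\bar b-b^t)^2\big]\le2\alpha T\sum_{i=1}^n|\mu_i-\bar b|+\frac{|S|}n\le n\alpha T+\frac{|S|}n.
\]
The last step holds because $\sum_i|\mu_i-\bar b|$ is convex in $\bar b$ and equals $n/2$ at both $0$ and $1$. Now sum over $v$ and divide by $|S(g)|$.
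\end{proof}

The corresponding bound in~\cite{LNPR} is $\frac2n+n(|D_f|+2)\frac{\alpha T}{|S(g)|}$. Since $\g\subseteq\g'$ and $|\g'|\le|\g|(1+\sum_f|D_f|)$, inserting the estimates for $\alpha$ from Theorem~\ref{thm:mc} gives their simultaneous multicalibration and multicalibeating guarantees, with smaller constants.

\appendix

\section{Extensions to Probabilistic and Approximate Learners}\label{app}

The proof of Theorem~\ref{thm:main} used the optimality of $x^t$ only to get $\psi^t(x^t)\le w_A^t$. For an arbitrary deterministic Learner, the same bound therefore holds with $\psi^t(x^t)$ in place of $w_A^t$.

In the probabilistic setting, $\x^t$ is the simplex over a finite set $\mathcal{A}^t$, and $\ell^t(x,y)=\E_{a\sim x}\ell^t(a,y)$. After the Adversary fixes $y^t$, the Learner draws $a^t\sim x^t$. The weights $\chi^t$ are now computed from the realized losses $\ell^s(a^s,y^s)$, while $\eta$ and $\psi^t$ are defined as in Algorithm~1.

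\begin{theorem}[Bounds for a Probabilistic Learner]\label{thm:prob}
However the Learner chooses the mixtures $x^t$, the quantity
$Q:=\max_j\sum_t\ell_j^t(a^t,y^t)-\sum_t\psi^t(x^t)$
satisfies, for each $\delta\in(0,1)$,
\[
\E[Q]\le3C\sqrt{T\ln d}
\qquad\text{and}\qquad
\Pr\Big[Q\le5C\sqrt{T\ln(d/\delta)}\Big]\ge1-\delta.
\]
\end{theorem}

When $x^t$ minimizes $\psi^t$, Lemma~\ref{lem:round} shows that the realized AMF regret is at most $Q$. Together with the first paragraph above, this gives Theorems~A.1--A.3 of~\cite{LNPR}.

\begin{proof}
Put $K:=2C\sqrt{T\ln d}$ and take any $\lambda>\eta$. We claim that
\[
e^{\lambda(Q-K)}\le\prod_{t=1}^T\sum_j\chi_j^t\exp\Big(\lambda\big(\ell_j^t(a^t,y^t)-\psi^t(x^t)\big)\Big).
\]
For $d=1$ this is an identity. For $d\ge2$, apply~\eqref{eq:product} at rate $\eta$ to the realized losses and raise it to the power $\lambda/\eta>1$. Jensen's inequality moves the power inside each average, and $d^{\lambda/\eta}=e^{\lambda K}$. The claim follows on dividing by $\exp(\lambda K+\lambda\sum_t\psi^t(x^t))$.

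Condition on everything that precedes the draw of $a^t$, including $y^t$. With an independent $J\sim\chi^t$, the variable $Z=\ell_J^t(a^t,y^t)$ has mean $\langle\chi^t,\ell^t(x^t,y^t)\rangle\le\psi^t(x^t)$. By~\eqref{eq:chord}, the $t$-th factor has conditional expectation at most $e^{2\lambda^2C^2}$. Removing the factors from last to first gives
\[
\E e^{\lambda(Q-K)}\le e^{2\lambda^2C^2T}.
\]
Jensen's inequality now yields $\E[Q]\le K+2\lambda C^2T$, and letting $\lambda\downarrow\eta$ proves the first bound. By Markov's inequality, with probability at least $1-\delta$,
\[
Q\le K+2\lambda C^2T+\frac{\ln(1/\delta)}{\lambda}.
\]
For $\lambda=\sqrt{\ln(d/\delta)/(4TC^2)}>\eta$, the three terms are at most $2$, $1$ and $2$ times $C\sqrt{T\ln(d/\delta)}$.
\end{proof}

\end{document}
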